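# Least favourable designs for difference-based estimation of residual variance

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Seifert, Gasser & Wolf (1993) found a difference-based estimator of order three that is unbiased for straight lines and has asymptotic variance $3\sigma^4/n$ for normal errors and an equidistant design. It deteriorates on irregular designs. We show that this loss can be avoided completely. For every design of $n\ge7$ distinct points, a weighted sum of squared second divided differences, each confined to four consecutive points, has variance at most $3\sigma^4/(n-3)$ when the errors are normal and the regression is linear. On the equidistant design no estimator of order three that is unbiased for straight lines gets below $3\sigma^4/n$. That design is therefore asymptotically least favourable. For order two the worst case is asymptotically $4\sigma^4/n$, and is approached by clustered designs. If parabolas are also to be removed, the equidistant design is not least favourable for any order.

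*Some key words*: Divided differences; Irregular design; Least favourable design; Nonparametric regression; Residual variance.

## 1. INTRODUCTION

Consider observations $y_i=r(x_i)+\varepsilon_i$ at design points $x_1<\dots<x_n$, where $r$ is smooth and the errors are independent $N(0,\sigma^2)$. Other error distributions are considered in § 4·1. A difference-based estimator of $\sigma^2$ of order $m$ is a sum of squared pseudo-residuals, each involving at most $m+1$ consecutive observations. Its bias is small if the pseudo-residuals remove polynomials, and the price is paid in variance.

The differences of Rice (1984) and Hall, Kay & Titterington (1990) remove only constants, so their coefficients need not depend on the design. Gasser, Sroka & Jennen-Steinmetz (1986) removed straight lines with $m=2$; for an equidistant design their GSJ-estimator has asymptotic variance $3{\cdot}89\sigma^4/n$. Seifert et al. (1993) reduced this to $3\sigma^4/n$ with $m=3$. In their case study, however, random designs inflated the mean squared error of that estimator by about one half, and they recommended the GSJ-estimator.

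Later optimality theory for fixed order concerns equidistant designs. Dette, Munk & Wagner (1998) compared the two classical families, and Dai, Tong & Tong (2022) determined the best difference sequence for every order and polynomial degree. Methods with a growing number of neighbours reach $2\sigma^4/n$ under conditions on the design (Hall & Marron, 1990; Tong & Wang, 2005). Minimax rates for random designs (Shen et al., 2020; Aronow & Lopatto, 2026) are a separate question. For fixed order and an arbitrary design, the best guarantee known to us comes from fitting lines to disjoint blocks. It gives $4\sigma^4/n$ for $m=3$, and needs $m=5$ to reach $3\sigma^4/n$.

Is the loss observed by Seifert et al. a property of their estimator, or must every estimator of order three pay for irregularity? In § 2 we prove that nothing need be paid: up to a factor $n/(n-3)$, the equidistant optimum can be attained on every design. The worst case for order two is found by the same argument. Clustered and random designs are compared in § 3, and § 4 deals with kurtosis and higher orders.

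## 2. ESTIMATORS FOR ARBITRARY DESIGNS

### 2·1. *Finite sample variance*

For $1\le p\le m<n$, let $\mathcal A(m,p)$ be the class of nonnegative definite $n\times n$ matrices $A=(a_{kl})$ such that $\operatorname{tr}(A)=1$, $a_{kl}=0$ for $|k-l|>m$, and $Ar=0$ whenever $r$ is a polynomial of degree less than $p$. Here $r$ also denotes the vector of values $r(x_i)$. By Cholesky factorization $A=\sum dd'$, where each $d$ is supported on at most $m+1$ consecutive points and annihilates these polynomials. Thus $\hat\sigma^2=y'Ay$ is a difference-based estimator, with no restriction on the weights of the pseudo-residuals or on the end corrections. Its mean squared error is

$$\mathrm{MSE}(\hat\sigma^2)=2\sigma^4\operatorname{tr}(A^2)+4\sigma^2r'A^2r+(r'Ar)^2. \tag{1}$$

Minimizing $\operatorname{tr}(A^2)$ is the classical principle of quadratic estimation (Rao & Kleffe, 1988). Put

$$V(x;m,p)=2n\min\{\operatorname{tr}(A^2):A\in\mathcal A(m,p)\}.$$

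When $r$ is a polynomial of degree less than $p$, the smallest attainable variance is $V\sigma^4/n$.

For nonzero nonnegative definite matrices of arbitrary trace we use

$$\phi(A)=2\operatorname{tr}(A)-\operatorname{tr}(A^2)\le\{\operatorname{tr}(A)\}^2/\operatorname{tr}(A^2)\le\operatorname{rank}(A). \tag{2}$$

The first inequality is an equality for a suitable multiple of $A$. We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$.

### 2·2. *The estimator of Seifert, Gasser & Wolf*

For a triple $T=(i,k,j)$ with $i<k<j$, let $u=x_k-x_i$ and $v=x_j-x_k$. Let $d_T$ be the unit vector with entries

$$(v,\,-u-v,\,u)\big/\{2(u^2+uv+v^2)\}^{1/2} \tag{3}$$

in positions $i,k,j$, and zeros elsewhere. Then $d_T'y$ is a normalized second divided difference. The GSJ-estimator averages $(d_T'y)^2$ over consecutive triples.

For an equidistant design, the optimal sequence in Table 1 of Seifert et al. (1993) is $(2,-3,0,1)/\surd14$. One coefficient vanishes, so this is just $d_T$ for $T=(i,i+1,i+3)$. For general designs those authors combine two adjacent divided differences with a fixed weight, and the zero is lost. We keep it.

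The triples $(i,i+1,i+3)$ meet each other in at most one point. Moreover, three numbers with sum zero and sum of squares one have fourth powers summing to $\frac12$. On any design, therefore, the sum $A=\sum d_Td_T'$ over these triples satisfies

$$\operatorname{tr}(A)=n-3,\qquad \operatorname{tr}(A^2)=\tfrac12(n-3)+\sum a_{kk}^2. \tag{4}$$

For an equidistant design $a_{kk}=1$ away from the ends, which gives $3\sigma^4/n$ asymptotically. On other designs the diagonal is uneven in general, and the variance is larger. The problem is to make up for this by using further triples and unequal weights.

### 2·3. *A weighted estimator*

*Definition* 1. Let $T$ and $U$ range over the $3n-8$ triples $(i,k,j)$ with $j-i\le3$. Choose weights $c_T\ge0$ with sum one to minimize $\sum_{T,U}c_Tc_U(d_T'd_U)^2$. The weighted estimator is

$$\hat\sigma^2_W=\sum_Tc_T(d_T'y)^2=y'A_Wy.$$

The weights depend only on the design, and solve a convex quadratic programme with a band matrix. Unequal weights for equidistant designs go back at least to Quenouille (1953); see also § 4·3 of Seifert et al. (1993).

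Our results rest on the following inequality, which is proved in §§ 2·4 and 2·5.

PROPOSITION 1. *Let $m\in\{2,3\}$ and $n\ge2m+1$, and read indices modulo $n$. For each triple $T=(i,k,i+m)$ with $i<k<i+m$, let $d_T$ have the form* (3), *with arbitrary $u,v\ge0$, not both zero, which may depend on $T$. Then there are $c_T\ge0$ such that*

$$\phi\Big(\sum_Tc_Td_Td_T'\Big)\ge(m-1)n/m.$$

THEOREM 1. *Let $n\ge7$. For every design,*

$$\operatorname{tr}(A_W^2)\le\frac{3}{2(n-3)},\qquad V(x;3,2)\le\frac{3n}{n-3}.$$

*For the equidistant design, $V(x;3,2)\ge3$.*

*Proof.* Apply Proposition 1 with $m=3$. For a triple that does not pass from $n$ to 1, use the vector $d_T$ given by the design. In each of the six other triples, the middle point and one outer point lie together in $\{1,2,3\}$ or in $\{n-2,n-1,n\}$. Take $u=0$ or $v=0$, so that $d_T$ is the normalized first difference of these two points.

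The resulting matrix is $A_0+B_1+B_2$. Here $A_0$ is formed from genuine triples. The matrix $B_1$ is nonnegative definite, with range in the plane of vectors supported on $\{1,2,3\}$ and summing to zero; $B_2$ is its counterpart at the other end.

This plane contains $d_{(1,2,3)}$. Transfer from $B_1$ to $A_0$ the largest multiple of $d_{(1,2,3)}d_{(1,2,3)}'$ that leaves $B_1$ nonnegative definite. The remainder has rank at most one. After the same step for $B_2$, the matrix is $A+B$, where $A$ is a nonnegative combination of the matrices $d_Td_T'$ in Definition 1, and $B$ is nonnegative definite of rank at most two. Hence

$$2n/3\le\phi(A+B)=\phi(A)+\phi(B)-2\operatorname{tr}(AB)\le\phi(A)+2.$$

By (2), $A/\operatorname{tr}(A)$ satisfies the asserted bound, and so does $A_W$.

For the equidistant design, let $A\in\mathcal A(3,2)$ and $s_l=\sum_ka_{k,k+l}$. The conditions $A1=0$ and $x'Ax=0$ give $s_1+s_2+s_3=-\frac12$ and $s_1+4s_2+9s_3=0$. Thus $6s_1+3s_2-2s_3=-\frac72$, and the Cauchy–Schwarz inequality yields $\sum s_l^2\ge\frac14$. Consequently

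$$\sum_ka_{kk}^2\ge\frac1n,\qquad\sum_{k\ne l}a_{kl}^2\ge\frac2n\sum_ls_l^2\ge\frac1{2n}. \tag{5}$$

This proves $V\ge3$. □

The bias remains of the same order as that of the GSJ-estimator.

COROLLARY 1. *Let $n\ge7$, $|r''|\le L$ and $\delta=\max(x_{i+3}-x_i)$, and put $B=L^2\delta^4/96$. The bias of $\hat\sigma^2_W$ lies between $0$ and $B$, and*

$$\mathrm{MSE}(\hat\sigma_W^2)\le\frac{3\sigma^4}{n-3}+4\sigma^2B\Big\{\frac3{2(n-3)}\Big\}^{1/2}+B^2.$$

*For fixed $L$ and $\sigma$, the bound is $\{3+o(1)\}\sigma^4/n$ whenever $\delta=o(n^{-1/8})$.*

*Proof.* The numerator of $d_T'r$ is at most $\frac12Luv(u+v)$ in absolute value, and $2(u^2+uv+v^2)\ge\frac32(u+v)^2$. Hence $(d_T'r)^2\le L^2u^2v^2/6\le B$, so that $r'A_Wr\le B$. Now use (1) and $r'A_W^2r\le\{\operatorname{tr}(A_W^2)\}^{1/2}r'A_Wr$. □

The class $\mathcal A(2,2)$ consists of the GSJ-estimators with general nonnegative weights.

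THEOREM 2. *For $n\ge5$ and every design, $3\le V(x;2,2)\le4n/(n-4)$.*

*Proof.* Apply Proposition 1 with $m=2$, using first differences on $\{n-1,n\}$ and $\{1,2\}$ for the two triples that pass from $n$ to 1. Discarding these two terms reduces $\phi$ by at most 2, as above. Then $\phi\ge(n-4)/2$, which gives the upper bound.

For $A\in\mathcal A(2,2)$, (3) shows that $a_{k,k+2}\ge0$. Since the rows sum to zero, $a_{k,k-1}+a_{k,k+1}\le-a_{kk}$, where missing entries count as zero. Therefore $\operatorname{tr}(A^2)\ge\frac32\sum a_{kk}^2\ge3/(2n)$. □

Both constants are asymptotically sharp. For $x_i=q^i$ and $q\to\infty$, the GSJ pseudo-residuals become first differences, and $2n\operatorname{tr}(A^2)$ tends to a value below $3n/(n-2)$. The constant 4 is covered by Theorem 4 below. Thus the worst design for order three is asymptotically as good as the best design for order two.

### 2·4. *Two inequalities*

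Work in the setting of Proposition 1. Call a pair $e=\{k,l\}$ a *short edge* if its cyclic distance is between 1 and $m-1$, and a *long edge* if that distance is $m$. A triple $T=(i,k,j)$ has *centre* $k$, two short edges $\{i,k\}$ and $\{k,j\}$, called its *arms*, and the long edge $\{i,j\}$.

Every point is the centre of $m-1$ triples, and every long edge belongs to $m-1$ triples. Every short edge is an arm of exactly two triples, one centred at each of its ends. Unless stated otherwise, sums over $e$ run over the short edges.

Let real numbers $\alpha_k$ be attached to the points and numbers $g_e\ge0$ to the short edges. Write $\bar\alpha_e$ for the mean of $\alpha$ over the ends of $e$. For $T=(i,k,j)$ with arm values $g,g'$, put

$$w_T=gg',\qquad\tau_T=g^2+gg'+g'^2-1,\qquad\beta_T=\tau_T-\alpha_k,$$

$$D_T=(g+g')^2-1-\tfrac12(\alpha_i+\alpha_j).$$

For a short edge $e=\{k,l\}$, let $T$ and $U$ be the triples with arm $e$ and centres $k$ and $l$. Write $\Delta\alpha=\alpha_k-\alpha_l$ and $\Delta w=w_T-w_U$, and define $\Delta\tau$ and $\Delta\beta$ likewise. Finally, let

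$$S=\sum_T\beta_T^2+\sum_e\Delta\alpha\,\Delta w.$$

Let each triple $T$ *select* an arm with the larger value of $g$, ties being broken arbitrarily. Denote by $s(T)$ the end of this arm other than the centre $k=k(T)$.

LEMMA 1. *We have*

$$2\sum_e(1+\bar\alpha_e-g_e^2)^2+\sum_T(2w_TD_T-w_T^2)=S+2\sum_e\bar\alpha_e^2+(m-1)\sum_k(1+2\alpha_k-\alpha_k^2), \tag{6}$$

$$S\ge\frac7{32}\sum_T(\alpha_{k(T)}-\alpha_{s(T)})_+^2. \tag{7}$$

*Proof.* Counting each short edge once from each end, and using $g^2+g'^2=1+\tau_T-w_T$, we obtain

$$2\sum_e(1-g_e^2)^2=\sum_T\{1+(\tau_T-w_T)^2-2w_T^2\},$$

$$4\sum_e\bar\alpha_e(1-g_e^2)=2\sum_T\alpha_{k(T)}(1-\tau_T+w_T).$$

Also $2w_TD_T-w_T^2=2w_T\tau_T+w_T^2-w_T(\alpha_i+\alpha_j)$. Add these expressions and use

$$\sum_Tw_T(2\alpha_k-\alpha_i-\alpha_j)=\sum_e\Delta\alpha\,\Delta w$$

to get (6).

For (7), let each triple assign two thirds of $\beta_T^2$ to its selected arm and one third to the other. An edge with shares $\pi$ and $\pi'$ receives at least $h(\Delta\beta)^2$, where $h=\pi\pi'/(\pi+\pi')$.

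Fix an edge with value $g$, and let $g_1$ and $g_2$ be the values on the other arms of $T$ and $U$. Then

$$\Delta w=g(g_1-g_2),\qquad\Delta\tau=(g+g_1+g_2)(g_1-g_2).$$

Hence $\Delta w=\mu\Delta\tau$ with $\mu=g/(g+g_1+g_2)$; take $\mu=\frac13$ if all three values vanish. Since $\Delta\tau=\Delta\alpha+\Delta\beta$, the contribution of the edge to $S$ is at least

$$h(\Delta\beta)^2+\mu\,\Delta\alpha\,\Delta\tau\ge\{\mu-\mu^2/(4h)\}(\Delta\alpha)^2. \tag{8}$$

There are three cases.

(i) Neither triple selects the edge. Then $h=\frac16$ and $\mu\le\frac13$, so (8) is nonnegative.

(ii) Both select it. Then $h=\frac13$ and $\frac13\le\mu\le1$, so (8) is at least $\frac14(\Delta\alpha)^2$.

(iii) Only one, say $T$, selects it. Then $h=\frac29$ and $g_1\le g\le g_2$, so $\mu\le\frac12$ and (8) is nonnegative. Moreover $\Delta\tau\le0$. If $\Delta\alpha>0$, replacing $\mu$ by $\frac12$ cannot increase the left side of (8). The contribution is then at least $(\frac12-\frac9{32})(\Delta\alpha)^2=\frac7{32}(\Delta\alpha)^2$.

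Summation over the edges gives (7). □

For $m=3$, the triples centred at $k$ are $(k-2,k,k+1)$ and $(k-1,k,k+2)$. The next lemma shows that the gain in (7) is sufficient whichever arms they select.

LEMMA 2. *Let $m=3$. For each $k$ choose any $s\in\{k+1,k-2\}$ and $s'\in\{k-1,k+2\}$, and put*

$$G_k=\{(\alpha_k-\alpha_s)_+^2+(\alpha_k-\alpha_{s'})_+^2\}^{1/2},\qquad z_k=\alpha_{k-1}+\tfrac12\alpha_k+\alpha_{k+1}.$$

*Then, with $N_k=(\alpha_k)_-$,*

$$\sum_k\alpha_k^2+\frac94\sum_{e=\{k,l\}}N_kN_l\le4\sum_kz_k^2+\frac74\sum_kG_k^2. \tag{9}$$

*Proof.* Write $P_k=(\alpha_k)_+$, $z_k^+=(z_k)_+$ and $z_k^-=(z_k)_-$. We first bound the positive parts. The identities

$$\begin{aligned}
\tfrac52\alpha_k&=(\alpha_k-\alpha_{k+1})+(\alpha_k-\alpha_{k-1})+z_k,\\
\tfrac52\alpha_k&=\tfrac12(\alpha_k-\alpha_{k\pm1})+(\alpha_k-\alpha_{k\pm2})+z_{k\pm1},\\
\tfrac{15}4\alpha_k&=(\alpha_k-\alpha_{k+2})+(\alpha_k-\alpha_{k-2})+z_{k+1}+z_{k-1}-\tfrac12z_k
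\end{aligned}$$

cover the four possible choices of $(s,s')$. Put

$$X_k=\tfrac74G_k^2+2(z_k^+)^2+(z_{k-1}^+)^2+(z_{k+1}^+)^2+\tfrac12(z_k^-)^2.$$

By the Cauchy–Schwarz inequality, the three identities give $P_k^2\le CX_k$, with $C$ equal respectively to

$$\tfrac4{25}(\tfrac87+\tfrac12),\qquad\tfrac4{25}(\tfrac57+1),\qquad\tfrac{16}{225}(\tfrac87+2+\tfrac12).$$

The largest of these is the second, $\frac{48}{175}$, and $\frac{29}8<\frac{175}{48}$. Summing over $k$ yields

$$\tfrac{29}8\sum P_k^2\le\tfrac74\sum G_k^2+4\sum(z_k^+)^2+\tfrac12\sum(z_k^-)^2. \tag{10}$$

For the negative parts, fix $k$. Let $(\nu_1,\nu_2,\nu_3)=(N_{k-1},\frac12N_k,N_{k+1})$, with sum $\nu$, and define

$$Y_k=\tfrac49\sum\nu_i^2+\tfrac94\sum_{i<j}\nu_i\nu_j=\tfrac49\nu^2+\tfrac{49}{36}\sum_{i<j}\nu_i\nu_j,\qquad Z_k=P_{k-1}^2+\tfrac12P_k^2+P_{k+1}^2.$$

Suppose that exactly $t\ge1$ of $\alpha_{k-1},\alpha_k,\alpha_{k+1}$ are negative. Then

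$$\nu\le P_{k-1}+\tfrac12P_k+P_{k+1}+z_k^-\le\{(3-t)Z_k\}^{1/2}+z_k^-,$$

and hence

$$\nu^2\le\{\tfrac{20}{21}(3-t)+\tfrac27\}\{\tfrac{21}{20}Z_k+\tfrac72(z_k^-)^2\}.$$

For $t=1,2,3$, the first factor is $\frac{46}{21},\frac{26}{21},\frac27$, while $Y_k/\nu^2$ is at most $\frac49,\frac{113}{144},\frac{97}{108}$. Each of the three products is less than one. Thus

$$Y_k\le\tfrac{21}{20}Z_k+\tfrac72(z_k^-)^2,$$

which also holds trivially for $t=0$. Summing over $k$ gives

$$\sum N_k^2+\tfrac94\sum_eN_kN_l\le\tfrac{21}8\sum P_k^2+\tfrac72\sum(z_k^-)^2. \tag{11}$$

Add $\sum P_k^2$ to both sides of (11) and apply (10). □

### 2·5. *The cyclic problem*

*Proof of Proposition* 1. Let $A=\sum c_Td_Td_T'$ maximize $\phi$ over $c_T\ge0$. A maximum exists because $\phi(A)\le\sum(2c_T-c_T^2)$. Varying one weight, and then the common scale, shows that

$$d_T'(I-A)d_T\le0\quad\text{for all }T,\qquad\phi(A)=\operatorname{tr}(A^2). \tag{12}$$

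Put $b_k=m(1-a_{kk})$, so that $b_k\le m$. For every edge $e=\{k,l\}$, short or long, put $\bar b_e=\frac12(b_k+b_l)$ and $K_e=\bar b_e+ma_{kl}$. Then

$$m^2\phi(A)=\sum_k(m-b_k)^2+2\sum_{\text{all edges}}(\bar b_e-K_e)^2.$$

The entries of $d_T$ sum to zero. For $T=(i,k,j)$, the inequality in (12) therefore reads

$$uvK_{ij}\ge(u+v)(vK_{ik}+uK_{kj}).$$

Define $g_e=\{(K_e)_+\}^{1/2}$ on short edges. If both arm values $g,g'$ of $T$ are positive, then $uv>0$ and

$$K_{ij}\ge(u+v)(g^2/u+g'^2/v)\ge(g+g')^2.$$

Set $\alpha_k=b_k-1$ and use the notation of § 2·4. Each long edge belongs to $m-1\le2$ triples, so

$$m^2\phi(A)\ge\Psi(b,g)=\sum_k(m-b_k)^2+2\sum_e(\bar b_e-g_e^2)_+^2+\sum_{T:\,w_T>0}(D_T)_+^2. \tag{13}$$

The vectors $d_T$ no longer appear. We bound $\Psi$ from below for all $g\ge0$ and $b\le m$.

Keep $g$ fixed and replace $b$ by a minimizer of $\Psi$ subject to $b_k\le m$. The function is continuously differentiable in $b$, and its last sum is nonincreasing in each $b_k$. If $b_k<0$, the partial derivative vanishes, and hence

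$$m-b_k\le\sum_{e\ni k}(\bar b_e)_+. \tag{14}$$

Each term on the right is at most $\frac12(m+b_k)_+$. For $m=2$ there are two terms, so (14) is impossible and all $b_k$ are nonnegative. For $m=3$, suppose that $k$ lies on a short edge with $\bar b_e<0$. At most three terms are then positive, and (14) gives $b_k\ge-\frac35$. Thus $\alpha\ge-\frac85$ at both ends of every such edge.

Next replace $g_e^2$ by $\min\{g_e^2,(\bar b_e)_+\}$. This does not increase $\Psi$, and afterwards

$$(\bar b_e-g_e^2)_+^2=(\bar b_e-g_e^2)^2-(\bar b_e)_-^2.$$

Since $(D)_+^2\ge2wD-w^2$ for $w>0$, identity (6) now gives

$$\Psi\ge m(m-1)n+S+2\sum_e\bar\alpha_e^2-(m-2)\sum_k\alpha_k^2-2\sum_e(\bar b_e)_-^2. \tag{15}$$

For $m=2$ the last two terms vanish and $S\ge0$ by (7). Thus $\Psi\ge2n$, as required.

Let $m=3$, and consider a short edge $\{k,l\}$ with $\bar b_e=-\xi<0$. Then $N_k,N_l\le\frac85$, $N_k+N_l=2+2\xi$ and $\xi\le\frac35$. From $(\frac85-N_k)(\frac85-N_l)\ge0$ we obtain $N_kN_l\ge\frac{16}{25}(1+5\xi)$. It follows that

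$$2\xi^2\le\tfrac9{50}(1+5\xi)\le\tfrac9{32}N_kN_l.$$

Direct expansion shows that

$$2\sum_e\bar\alpha_e^2-\sum_k\alpha_k^2=\tfrac12\sum_kz_k^2-\tfrac18\sum_k\alpha_k^2.$$

Insert these two relations and (7) into (15), with $G_k$ defined by the selected arms:

$$\Psi\ge6n+\frac18\Big(4\sum z_k^2+\frac74\sum G_k^2-\sum\alpha_k^2-\frac94\sum_eN_kN_l\Big).$$

By Lemma 2, $\Psi\ge6n$. Hence $\phi(A)\ge2n/3$. □

## 3. A COMPARISON OF DESIGNS

### 3·1. *Clustered designs*

In the following examples the gaps $x_{i+1}-x_i$ are periodic. We give the limit of $2n\operatorname{tr}(A^2)$ as first $\epsilon\to0$ and then $n\to\infty$.

With gaps $(\epsilon,1,1)$, every pseudo-residual of Seifert et al. (1993) spans exactly one small gap and tends to the first difference across it. Each such difference occurs three times, so the limit is 6. Their estimator can thus double its variance.

With gaps $(\epsilon,\epsilon,1)$, the GSJ pseudo-residuals of a cluster tend to its two adjacent first differences and its second difference. Their squared correlations are $\frac34,\frac34,\frac14$, and the limit is $\frac{13}3$. Equal weights are therefore not sufficient in Theorem 2.

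With gaps $(\epsilon,1)$, the diagonal in (4) alternates between $\frac43$ and $\frac23$, and the limit is $\frac{29}9$. Keeping the zero coefficient is not by itself sufficient in Theorem 1.

Table 1. *Asymptotic variances in units of $\sigma^4/n$*

| $m$ | $p$ | Estimator of Seifert et al., equidistant design | Same estimator, clustered example | Best estimator, least favourable design |
|---|---|---|---|---|
| 2 | 2 | 3·89 | 4·33 | 4 |
| 3 | 2 | 3·00 | 6 | 3 |
| 3 | 3 | 4·62 | — | between 6 and 8 |

The third column is from Table 1 of Seifert et al. (1993), where the rows with $m=p$ are GSJ-estimators. The last follows from Theorems 1, 2 and 4.

### 3·2. *Random designs*

Theorem 1 holds for every realization of a random design with distinct points. For a uniform design, irregularity is in fact an advantage.

THEOREM 3. *Let the design consist of the order statistics of $n$ independent uniform variables. There is an $\eta>0$ such that $\operatorname{pr}\{2n\operatorname{tr}(A_W^2)\le3-\eta\}\to1$.*

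*Proof.* For a stretch of consecutive points, let $F$ be the maximum of $\phi$ over nonnegative combinations of the matrices $d_Td_T'$ of Definition 1 within that stretch. For the whole design, $F=1/\operatorname{tr}(A_W^2)$. The quantity $F$ is superadditive over disjoint stretches. By Theorem 1, a stretch of $n'\ge7$ points has $F\ge\frac23n'-2$.

Call a block of 40 points good if each of its gaps is at least $q$ times the preceding one. As $q\to\infty$, the vectors $d_T$ for $(i,i+1,i+3)$ and $(i,i+2,i+3)$ tend uniformly to the first differences on $\{i,i+1\}$ and $\{i,i+2\}$. There are 74 of these, and each meets at most six others, with squared correlation $\frac14$. The sum of their projections has trace 74, and its square has trace at most 185. Since $74^2/185=29{\cdot}6$, we can fix $q$ so that every good block has $F\ge29$.

Divide the design into consecutive blocks of 40 points and a remainder, and let $J$ be the number of good blocks. The other points form at most $J+1$ stretches, of which only the last can have fewer than seven points. Hence

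$$F\ge29J+\tfrac23(n-40J)-2(J+1)-2=\tfrac23n+\tfrac13J-4.$$

Ratios of uniform spacings are distributed as ratios of independent exponential variables. The blocks are therefore good independently, with a fixed positive probability, and $J/n$ tends in probability to a positive constant. □

The value of $\eta$ given by this proof is very small, and no claim is made about the size of the actual gain.

### 3·3. *Conclusions*

Irregularity of the design is no reason to stop at order two. The weighted estimator is unbiased for straight lines, and its bias is at most $L^2\delta^4/96$. Its leading variance term never exceeds that of the GSJ-estimator, which is one of the competitors in Definition 1. Apart from the factor $n/(n-3)$, it keeps on every design the variance that Seifert et al. obtained for equal spacing.

## 4. SOME GENERALIZATIONS

### 4·1. *Nonnormal errors*

Let the independent errors have mean zero, variance $\sigma^2$ and fourth moment $(\kappa+3)\sigma^4$, and let $r$ be linear. Then

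$$\operatorname{var}(\hat\sigma^2)=\sigma^4\Big\{2\operatorname{tr}(A^2)+\kappa\sum a_{kk}^2\Big\}.$$

If $\kappa\le0$, Theorem 1 bounds the variance of $\hat\sigma_W^2$ by $\sigma^4\{3/(n-3)+\kappa/n\}$. By (5), and because $\kappa\ge-2$, every estimator in $\mathcal A(3,2)$ has variance at least $(3+\kappa)\sigma^4/n$ on the equidistant design. That design is again asymptotically least favourable.

If $\kappa>0$, note that a row of $A_W$ has at most six off-diagonal entries, with sum $-a_{kk}$. Hence $\sum a_{kk}^2\le\frac67\operatorname{tr}(A_W^2)$, and the variance is at most $(3+9\kappa/7)\sigma^4/(n-3)$. We have not shown that $9/7$ can be replaced by 1.

### 4·2. *Higher orders*

For $p=1$ the class $\mathcal A(m,p)$ does not depend on the design. For $p\ge3$ the analogue of Theorem 1 fails at every order.

THEOREM 4. *For $1\le p\le m<n$,*

$$\frac{2m}{m+1-p}\le\sup_xV(x;m,p)\le\frac{2n}{(m+1-p)\lfloor n/(m+1)\rfloor}. \tag{16}$$

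*If $p\ge3$, or if $m=p=2$, the equidistant design satisfies*

$$\limsup_{n\to\infty}V(x;m,p)<2m/(m+1-p).$$

*Proof.* The upper bound in (16) is attained by pooling the residual sums of squares from polynomial fits to disjoint blocks of $m+1$ points.

For the lower bound, let the first $p-1$ gaps in each period of $m$ gaps equal 1, and let the others equal $\epsilon$. The number $s$ of small gaps is at most $(n-1)(m+1-p)/m$. Any $m+1$ consecutive points meet at most $p$ clusters.

Let $\epsilon\to0$ along a sequence for which the Cholesky factors of the optimal matrices converge. Each limiting vector annihilates polynomials of degree less than $p$ at no more than $p$ distinct locations. By interpolation, it sums to zero on every cluster. The limiting matrix thus has trace one and rank at most $s$. By (2), the trace of its square is at least $1/s$, which proves (16).

For $m=p=2$, the GSJ-estimator has limit $\frac{35}9<4$ on the equidistant design. For $p\ge3$ we use the optimal sequences of Dai et al. (2022), expressed through least squares smoothing.

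Let $\gamma_l$, for $|l|\le m$, be the weights giving the value at 0 of the least squares polynomial of degree $2p-2$ on $\{-m,\dots,m\}$. If $q_j$ are the orthonormal polynomials on this set, then

$$\gamma_0=\sum_l\gamma_l^2=H(p),\qquad H(p)=\sum_{j<p}q_{2j}(0)^2.$$

Greville (1966) proved that least squares smoothing is stable; in particular, $\sum\gamma_l\cos l\theta\le1$ for all $\theta$. Therefore $(1-\sum\gamma_l\cos l\theta)/\{1-H(p)\}$ is a nonnegative trigonometric polynomial with mean one and a zero of order at least $2p$ at the origin.

Its Fejér–Riesz factor (Szegő, 1975, § 1.2) is a unit difference sequence of order $m$ that annihilates polynomials of degree less than $p$. The autocorrelation at lag $l\ne0$ is $-\gamma_l/\{1-H(p)\}$. Hence $\limsup V\le2/\{1-H(p)\}$, and it remains to show that $H(p)<(p-1)/m$.

Put $R=2m+1$. The recurrence for the discrete Chebyshev polynomials gives $q_0(0)^2=1/R$ and, for $1\le j\le m$,

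$$\frac{q_{2j}(0)^2}{q_{2j-2}(0)^2}=\frac{(4j+1)(2j-1)^2}{(4j-3)(2j)^2}\,\frac{R^2-(2j-1)^2}{R^2-4j^2}.$$

Both factors exceed one, so $H$ is convex. The second factor decreases with $R$, and $R\ge7$. It follows that

$$H(3)\le(1+\tfrac43+\tfrac{18}{11})/R<2/m.$$

Finally $H(m+1)=1$, since a polynomial of degree $2m$ interpolates. Convexity gives $H(p)<(p-1)/m$ for $3\le p\le m$. □

Whether the equidistant design is asymptotically least favourable for normal errors is thus decided for all $(m,p)$ except $p=2$, $m\ge4$. There the present proof stops at (13), because a long edge is shared by more than two triples. We leave those cases open.

## REFERENCES

ARONOW, P. M. & LOPATTO, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

DAI, W., TONG, X. & TONG, T. (2022). Optimal-$k$ difference sequence in nonparametric regression. arXiv:2211.15087.

DETTE, H., MUNK, A. & WAGNER, T. (1998). Estimating the variance in nonparametric regression—what is a reasonable choice? *J. R. Statist. Soc.* B **60**, 751–64.

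GASSER, T., SROKA, L. & JENNEN-STEINMETZ, C. (1986). Residual variance and residual pattern in nonlinear regression. *Biometrika* **73**, 625–33.

GREVILLE, T. N. E. (1966). On stability of linear smoothing formulas. *SIAM J. Numer. Anal.* **3**, 157–70.

HALL, P., KAY, J. W. & TITTERINGTON, D. M. (1990). Asymptotically optimal difference-based estimation of variance in nonparametric regression. *Biometrika* **77**, 521–8.

HALL, P. & MARRON, J. S. (1990). On variance estimation in nonparametric regression. *Biometrika* **77**, 415–19.

QUENOUILLE, M. H. (1953). Modifications to the variate-difference method. *Biometrika* **40**, 383–408.

RAO, C. R. & KLEFFE, J. (1988). *Estimation of Variance Components and Applications.* Amsterdam: North-Holland.

RICE, J. (1984). Bandwidth choice for nonparametric regression. *Ann. Statist.* **12**, 1215–30.

SEIFERT, B., GASSER, T. & WOLF, A. (1993). Nonparametric estimation of residual variance revisited. *Biometrika* **80**, 373–83.

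SHEN, Y., GAO, C., WITTEN, D. & HAN, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* **48**, 3589–618.

SZEGŐ, G. (1975). *Orthogonal Polynomials*, 4th ed. Providence, R.I.: American Mathematical Society.

TONG, T. & WANG, Y. (2005). Estimating residual variance in nonparametric regression using least squares. *Biometrika* **92**, 821–30.
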